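# A Sharp Order Barrier for Stable Rod Flows at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate can a cheap continuous-time model of gradient descent (GD) be at the edge of stability? Rod Flow (Regis and Chewi, 2026a) uses one term of backward error analysis, which suggests that further terms would give better and better models. We prove that such refinements meet a barrier.

We consider smooth, coordinate-free ODE models that treat the two ends of the rod symmetrically, store $n$ vectors or symmetric matrices, and make $m$ gradient or Hessian-vector queries per evaluation. A model is *stable* if it has no exponentially growing mode at any linearly stable two-cycle of GD. Its *order*, defined under a simple-root condition, measures how well it reproduces slow oscillations around a two-cycle. We show that: (1) in dimension $p>8mn^2$, a stable model has order at most $2\lfloor n/2\rfloor$; (2) four gradient evaluations attain this order for every $n\ge2$; and (3) a stable rod ($n=2$) of order three needs at least $p/32$ queries, while $2p+2$ queries give every order. Rod Flow itself has order one, and its correction term destabilizes a stable two-cycle in dimension four.

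## 1 Introduction

When neural networks are trained by full-batch GD with learning rate $\eta$, the sharpness typically rises to $2/\eta$ and the iterates begin to oscillate (Cohen et al., 2021). Gradient flow cannot describe this motion. Regis and Chewi (2026a) proposed to follow the segment joining two consecutive iterates instead. Their Rod Flow is an ODE for the center and extent of this segment, and it turns a sustained oscillation of GD into an equilibrium.

Rod Flow has two attractions. It is cheap, since it needs only two gradients and two Hessian-vector products. It is also systematic, since it comes from exact difference equations and backward error analysis. One might therefore expect a hierarchy of rod flows, each a little more expensive and a little more accurate than the last.

We determine where this hierarchy ends, subject to one requirement: if GD is attracted to a steady oscillation, the model should not be repelled from it. With few queries, a rod can then be improved from order one to order two, and no further. Each additional pair of state vectors buys exactly two more orders.

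| Model | Size $n$ | Queries $m$ | Order | Stable |
|---|---|---|---|---|
| Rod Flow (Regis and Chewi, 2026a) | 2 | 4 | 1 | no, for $p\ge4$ |
| Descent–ascent rod flow (Regis and Chewi, 2026c) | 2 | 2 | 1 | yes |
| Theorem 4.6(a) | $2r$ | 4 | $2r$ | yes |
| Theorem 4.6(b) | 2 | $2p+2$ | any | yes |
| Any model in Definition 4.1 | $n$ | $<p/(8n^2)$ | $>2\lfloor n/2\rfloor$ | no |

The bound resembles the order barriers for implicit ODE solvers, and the last step of our proof is one of those barriers. The work lies in reaching that step. The classical theory concerns holomorphic functions of an eigenvalue. A model of GD is under no such constraint: Hessians are symmetric, so it can apply both a Jacobian and its transpose. We prove that in high dimension, stability forces a model with few queries to behave holomorphically anyway.

### 1.1 Contributions

All results refer to the models, and to the notions of stability and order, defined in Section 4.

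- An order barrier of $2\lfloor n/2\rfloor$ for stable models in dimension $p>8mn^2$, witnessed by quartic losses (Section 5).
- A proof that every such model of order at least one damps some oscillation that GD amplifies (Section 5.4).
- Two constructions, showing that the bound on the order is exact and that, for rods, the bound on the queries is tight up to a constant (Section 6).
- The order and stability of the original and descent–ascent rod flows (Section 7).

## 2 Related Work

**Edge of stability.** Damian et al. (2023) identified the cubic feedback between the center and the oscillation that underlies self-stabilization. Berthier (2026) separated its time scales by a formal expansion. Litman (2026) described two-cycles as critical points of a function on pairs of iterates.

**Continuous-time models.** Central Flow (Cohen et al., 2025) models the averaged trajectory. Rod Flow (Regis and Chewi, 2026a) and Edge Flow (Marion, 2026) keep the oscillation as a state variable. Regis and Chewi (2026b) dropped the backward error correction. Marion observed that Rod Flow can miss the onset of the edge of stability, and Regis and Chewi (2026c) addressed this with a descent–ascent formulation. These papers study particular models. Our lower bound covers a class that contains these rod flows, though not Central Flow, which needs an eigendecomposition. The continuous-time lower bounds of Muehlebach and Jordan (2020) concern convergence rates rather than fidelity to an iteration.

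**Backward error analysis and order barriers.** Modified equations are treated by Hairer et al. (2006). Gelfreich and Vieiro (2018) build high-order vector fields from iterates of a map, as we also do. In the opposite direction, from ODEs to iterations, Dahlquist (1963) proved that an A-stable linear multistep method has order at most two. Wanner et al. (1978) proved the general Daniel–Moore bound. Lemma 5.3 is a form of their theorem, and we claim no novelty for it. Section 6.1 uses the classical Padé approximants to the exponential (see Hairer and Wanner, 1996).

**Matrix tools.** We use the description of orthogonally equivariant matrix polynomials by Procesi (1976). We also use the fact that a multiple eigenvalue has few ways to split while staying in a half-plane, a phenomenon studied by Burke and Overton (1994). The new steps are Propositions 5.1 and 5.2.

## 3 Gradient Descent Near a Two-Cycle

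Replacing $L$ by $\eta L$, we take $\eta=1$ and write $T(w)=w-\nabla L(w)$. The critical sharpness is then $2$.

A *two-cycle* is a pair $x\ne y$ with $T(x)=y$ and $T(y)=x$. Its *multipliers* are the eigenvalues of $DT(y)DT(x)$. We call the cycle *stable* if they all lie in the open unit disc. Define the *rod map*
$$\mathcal T(x,y)=(T(y),T(x)).$$
It sends $(w_0,w_1)$ to $(w_2,w_1)$ and then to $(w_2,w_3)$. Two-cycles are fixed points of $\mathcal T$, and the multipliers are the squares of the eigenvalues of $D\mathcal T$.

### 3.1 Quartic Test Losses

Write $w=(u,v)\in\mathbb R\times\mathbb R^d$, where $d=p-1$. For symmetric matrices $C$ and $F$, let
$$L_{C,F}(u,v)=\tfrac98u^2-\tfrac1{16}u^4+\tfrac12v^\top(I-C-uF)v. \tag{1}$$
Matrices of size less than $d$ are padded with zeros. Along the $u$-axis, this is one of the quartic potentials of Regis and Chewi (2026a).

The points $\pm e_0=(\pm1,0)$ form a two-cycle, and $DT(\pm e_0)=\operatorname{diag}(-\frac12,C\pm F)$. Let $\bar v$ and $\hat v$ be the transverse parts of the center and half-difference of a rod. On these, $D\mathcal T$ acts by
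$$(\bar v,\hat v)\mapsto(C\bar v+F\hat v,\;-F\bar v-C\hat v). \tag{2}$$

Now split $v=(v_1,v_2)$. Given symmetric $C_1,C_2$ and any $B$, put
$$W=\begin{pmatrix}C_1&B\\-B^\top&C_2\end{pmatrix},\qquad C=\begin{pmatrix}C_1&0\\0&-C_2\end{pmatrix},\qquad F=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}, \tag{3}$$
and call the resulting loss $L_W$. By (2), the pair $(\bar v_1,\hat v_2)$ evolves by the matrix $W$.

With $\Gamma=\operatorname{diag}(I,-I)$, we have $C+F=\Gamma W$ and $C-F=W\Gamma$. Hence $(C-F)(C+F)=W^2$, and the cycle is stable exactly when the spectral radius $\rho(W)$ is less than one. If $\|W\|\le1+\gamma$ with $\gamma>0$, the sharpness at both endpoints is at most $2+\gamma$.

### 3.2 Slow Oscillations

The simplest case is
$$W_\lambda=\begin{pmatrix}a&b\\-b&a\end{pmatrix},\qquad\lambda=a+ib.$$
At $\lambda=1$, the direction $v_1$ is flat and $v_2$ has curvature exactly $2$. Near $\lambda=1$, the cubic term $-buv_1v_2$ slowly exchanges a displacement of the center with a tilt of the rod. The growth rate and frequency of this motion are the real and imaginary parts of $\log\lambda$.

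## 4 Rod Models

### 4.1 Setup and Notation

A *state of size $n$* is a list of $n$ objects, each a vector in $\mathbb R^p$ or a symmetric $p\times p$ matrix, together with finitely many scalars. The orthogonal group $O(p)$ acts on states in the usual way. Throughout, $p\ge3$.

**Definition 4.1 (Rod model).** A *rod model* of size $n$ with $m\ge1$ queries assigns a state $z(x,y)$ to each pair $x\neq y$. It also assigns to each smooth loss $L$ a vector field $V_L$, defined near these states. We require the following.

1. *Equilibria.* If $(x,y)$ is a two-cycle, then $V_L(z(x,y))=0$.
2. *No preferred coordinates.* For $g\in O(p)$, we have $z(gx,gy)=gz(x,y)$ and $V_{L\circ g^{-1}}(gz)=gV_L(z)$.
3. *Endpoint symmetry.* There is a linear involution $\pi$ of the state space that commutes with $O(p)$ and with every $V_L$, and satisfies $\pi z(x,y)=z(y,x)$.
4. *Explicitness.* Near each $z(x,y)$, the value $V_L(z)$ is computed from $m$ successive queries. A query returns either $(L(w),\nabla L(w))$ or a product $\nabla^2L(w)\xi$. The arguments of each query, and the final output, are smooth functions of $z$ and the earlier answers. These functions do not depend on $L$.

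Queries may be adaptive, may be placed anywhere, and need not respect any symmetry. The operations between them may be nonlinear and may depend on $p$.

Rod Flow is such a model. Its state is $(\bar w,\Sigma)$, with $n=2$, $m=4$ and $\pi$ the identity. Its top eigenvector is a smooth function of $\Sigma$ near $\delta\delta^\top\ne0$, once a sign is chosen locally.

**Definition 4.2 (Stability).** A rod model is *stable* if, at every stable two-cycle of every smooth loss, $DV_L(z(x,y))$ has no eigenvalue with positive real part.

If this fails, there is a steady oscillation that attracts all nearby GD trajectories but is an unstable equilibrium of the model.

### 4.2 Order of Accuracy

We first identify the part of a model's Jacobian that corresponds to $W$. Let $z_*=z(e_0,-e_0)$.

The states that change sign under $v\mapsto-v$ form a copy of $\mathbb R^n\otimes\mathbb R^d$. Each vector contributes its transverse part, and each matrix its $(v,u)$ column. Suppose $C$ and $F$ are supported on a subspace $\mathbb R^q\subseteq\mathbb R^d$. Negating that subspace preserves both the loss and $z_*$, so $DV_L(z_*)$ preserves $\mathbb R^n\otimes\mathbb R^q$. Call this restriction $J(C,F)$.

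Compose $\pi$ with the reflection $u\mapsto-u$. The result fixes $z_*$ and commutes with $O(d)$. It therefore acts on $\mathbb R^n\otimes\mathbb R^d$ as $\sigma\otimes I$, for an involution $\sigma$ of $\mathbb R^n$. Let $E_\pm$ be the $\pm1$ eigenspaces of $\sigma$. For Rod Flow, they correspond to the center and the extent. Reflecting $u$ negates $F$, so
$$(\sigma\otimes I)J(C,F)(\sigma\otimes I)=J(C,-F). \tag{4}$$

For $L_W$, conjugation by $\Gamma$ also fixes $C$ and negates $F$. Thus $J$ commutes with $\sigma\otimes\Gamma$. Let $\mathcal J(W)$ be its restriction to the $+1$ eigenspace, which consists of the $E_+$ components along $v_1$ and the $E_-$ components along $v_2$. Finally, set
$$K(\lambda)=\mathcal J(W_\lambda).$$
This is a real $n\times n$ matrix. For real $\lambda$, it splits by (4) as $K_+(\lambda)\oplus K_-(\lambda)$ on $E_+\oplus E_-$.

**Definition 4.3 (Order).** A rod model has *order $k\ge1$* if:

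1. zero is a simple eigenvalue of both $K_+(1)$ and $K_-(1)$; and
2. as $\lambda\to1$ in $\mathbb C$, the two eigenvalues of $K(\lambda)$ that tend to zero equal $\log\lambda$ and $\log\bar\lambda$, up to $O(|\lambda-1|^{k+1})$.

We call these two eigenvalues *principal*. The first condition is the simple-root condition. It says that a flat direction carries one neutral center mode, and a critical direction one neutral extent mode, as they do for GD. It implies $n\ge2$. The second says that an oscillation on the time scale $1/\varepsilon$ accumulates an error of $O(\varepsilon^k)$ in phase and log-amplitude over that time.

### 4.3 Main Results

**Theorem 4.4 (Order barrier).** *Let a rod model have size $n$, use $m$ queries, and have order $k$, in dimension $p>8mn^2$. If it is stable, then*
$$k\le2\lfloor n/2\rfloor.$$
*More precisely, suppose $k>2\lfloor n/2\rfloor$. Then for every $\gamma>0$ there is a quartic loss $L_W$ whose two-cycle is stable and has sharpness at most $2+\gamma$ at both endpoints, but at which the model has an eigenvalue with positive real part.*

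**Theorem 4.5 (No exact threshold).** *Let a stable rod model have order at least one, with $p>8mn^2$. There are $\lambda$ arbitrarily close to $1$, with $|\lambda|>1$, at which both principal eigenvalues have negative real part.*

**Theorem 4.6 (Attainment).** *In every dimension $p\ge3$:*

*(a) For each $r\ge1$, there is a stable rod model of size $2r$ and order $2r$ that uses four gradient queries.*

*(b) For each $k\ge1$, there is a stable rod model of size $2$ and order $k$ that uses $2p+2$ queries.*

For odd $n$, append an unused decaying vector to the model in (a). Thus the bound in Theorem 4.4 is attained for every $n\ge2$. For each $k\ge3$, the least number of queries of a stable model of size two and order $k$ lies between $p/32$ and $2p+2$.

### 4.4 A Motivating Example

Apply $k$ terms of backward error analysis to $\mathcal T$. At a two-cycle, the resulting ODE has Jacobian $h_k(D\mathcal T)$, where
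$$h_k(\lambda)=\sum_{j=1}^k\frac{(-1)^{j+1}}j(\lambda-1)^j.$$
These are the polynomials of the backward differentiation formulas. Since $\operatorname{Re}h_3(e^{i\theta})=\theta^4/4+O(\theta^5)$, the third-order model is unstable at some stable cycles.

There is a tempting repair. The transpose of $D\mathcal T$ is also available through Hessian-vector products. A model can therefore have the principal eigenvalue $h_3(\lambda)-c|\lambda-1|^4$. This has order three, and for large $c$ its real part is negative throughout the open unit disc.

So the tests $W_\lambda$ alone impose no barrier. We will show that every such repair fails on some other $W$.

## 5 Theoretical Analysis

Fix a model of order $k\ge1$ with $p>8mn^2$, and fix $\gamma>0$. The only form of stability we use is the following.

> **(S)** If $\rho(W)<1$ and $\|W\|\le1+\gamma$, then $\mathcal J(W)$ has no eigenvalue with positive real part.

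### 5.1 Few Queries Give a Matrix Polynomial

A *word* $\omega$ is a product of two noncommuting letters. The empty word is the identity.

**Proposition 5.1.** *There are real $n\times n$ matrices $M_\omega$ such that, for all symmetric $C,F$ of any size $q\le6mn^2$,*
$$J(C,F)=\sum_{|\omega|\le m}M_\omega\otimes\omega(C,F).$$
*Moreover, $\sigma M_\omega\sigma=M_\omega$ if $F$ occurs an even number of times in $\omega$, and $\sigma M_\omega\sigma=-M_\omega$ otherwise.*

The coefficients are constants. In particular, the model cannot tune them to the spectrum of the Hessian. The proof, in Appendix A, does not use stability.

### 5.2 Stability Forces Holomorphy

By Proposition 5.1, $K_\pm(\lambda)$ are polynomials in $\lambda$ of degree at most $m$. Their simple eigenvalues near zero extend to holomorphic functions $h_\pm$ near $\lambda=1$. These are real on the real axis and satisfy
$$h_\pm(\lambda)=\log\lambda+O((\lambda-1)^{k+1}).$$

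Choose the sign for which $\dim E_\pm\le\lfloor n/2\rfloor$, and call the corresponding function $h$. Let $\varphi(s,\lambda)$ be the irreducible factor of $\det(s-K_\pm(\lambda))$ with $\varphi(h(\lambda),\lambda)=0$. We may take $\varphi$ monic in $s$. Its degree in $s$ is some $r\le\lfloor n/2\rfloor$.

So far, $\varphi$ describes the model only for real $\lambda$.

**Proposition 5.2 (Rigidity).** *Assume (S). For every $\lambda\in\mathbb C$, every root of $\varphi(\cdot,\lambda)$ is an eigenvalue of $K(\lambda)$.*

The proof is in Appendix B. It tests the model on matrices $W$ for which $W-I$ is nilpotent. There, any real dependence on the transpose splits a multiple eigenvalue, and some of the resulting eigenvalues enter the right half-plane.

Since $\rho(W_\lambda)=\|W_\lambda\|=|\lambda|$, Proposition 5.2, (S) and continuity give
$$\varphi(s,\lambda)=0,\quad|\lambda|\le1\quad\Longrightarrow\quad\operatorname{Re}s\le0. \tag{5}$$

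### 5.3 Counting Zeros

Under the substitution $(s,\lambda)\mapsto(-s,1/\lambda)$, condition (5) becomes A-stability. We include a short proof of the bound we need.

**Lemma 5.3 (Daniel–Moore bound; Wanner et al., 1978).** *Let $\varphi(s,\lambda)$ be a polynomial, monic of degree $r$ in $s$, that satisfies (5). If it has a holomorphic root $h(\lambda)=\log\lambda+O((\lambda-1)^{k+1})$ near $1$, then $k\le2r$.*

*Proof.* Let $A(\lambda)$ be the companion matrix of $\varphi(\cdot,\lambda)$. For $|c|<1$, consider the entire function
$$f_c(\lambda)=\det\big(\lambda I-c\,e^{A(\lambda)}\big).$$
By (5), it has no zero on the unit circle. Since $f_0=\lambda^r$, every $f_c$ has exactly $r$ zeros in the open disc.

The logarithm is not algebraic. Hence $h(e^\zeta)-\zeta=\kappa\zeta^j+O(\zeta^{j+1})$ for some $\kappa\ne0$ and $j\ge k+1$. Choose $\xi$ with $\operatorname{Re}\xi>0$ such that no $j$th root of $\xi/\kappa$ is purely imaginary. For small $t>0$, the equation
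$$h(e^\zeta)-\zeta=t^j\xi$$
has $j$ distinct solutions $\zeta=t(\xi/\kappa)^{1/j}+O(t^2)$. At least $\lfloor j/2\rfloor$ of them have negative real part. Each of these gives a zero $e^\zeta$ of $f_c$ in the disc, with $c=\exp(-t^j\xi)$. Thus $\lfloor j/2\rfloor\le r$, and $k\le j-1\le2r$. ∎

We have shown that (S) implies $k\le2r\le2\lfloor n/2\rfloor$. Since $\gamma$ was arbitrary, this proves both parts of Theorem 4.4.

### 5.4 The Stability Threshold

We now prove Theorem 4.5. By (5), the real-analytic function $\theta\mapsto\operatorname{Re}h(e^{i\theta})$ is nonpositive.

Suppose it vanishes identically near zero. Since $h$ is real on the real axis, this gives $h(1/\lambda)=-h(\lambda)$. Uniqueness of the minimal polynomial of $h$ over $\mathbb C(\lambda)$ then gives
$$\varphi(s,\lambda)=(-1)^r\varphi(-s,1/\lambda).$$
The coefficients of $\varphi$ are thus polynomials in both $\lambda$ and $1/\lambda$, so they are constant. This contradicts $h'(1)=1$.

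Hence $\operatorname{Re}h(e^{i\theta})<0$ for all small $\theta\ne0$, and the inequality persists slightly outside the circle. At such points $h(\lambda)$ is a non-real eigenvalue of the real matrix $K(\lambda)$. It and its conjugate are the two principal eigenvalues. ∎

## 6 Attaining the Barrier

Write $Z=(x,y)$ for the two endpoints, and define
$$\Delta_1=\mathcal T(Z)-Z,\qquad\Delta_2=\mathcal T(\mathcal T(Z))-2\mathcal T(Z)+Z.$$
Together these cost four gradient evaluations.

### 6.1 More State Vectors

For $r=1$, the model is $\dot Z=\Delta_1-\frac12\Delta_2$, that is,
$$\dot x=-\tfrac32x+2T(y)-\tfrac12T(T(x)),\qquad\dot y=-\tfrac32y+2T(x)-\tfrac12T(T(y)).$$

For general $r$, define polynomials in $(s,\lambda)$ by
$$G_0=1-\lambda,\qquad G_1=2(1-\lambda)+s(1+\lambda),\qquad G_j=(4j-2)G_{j-1}+s^2G_{j-2}. \tag{6}$$
Solving $G_j=0$ for $\lambda$ gives the diagonal Padé approximant to $e^s$. Hermite's formula for the remainder is
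$$G_j(s,e^s)=\frac{(-1)^{j+1}s^{2j+1}}{j!}\int_0^1t^j(1-t)^je^{st}\,dt.$$
It can be checked directly for $j=0,1$, and two integrations by parts give the recurrence. Set
$$\varphi_r=\tfrac12\big[G_r+(s+1-\lambda)G_{r-1}\big]. \tag{7}$$

The coefficient of $s^j$ in $G_j$ is $1-(-1)^j\lambda$. So $\varphi_r$ is monic of degree $r$ in $s$, and it is quadratic in $\lambda$. Because $s+1-e^s=O(s^2)$, we have
$$\varphi_r(s,e^s)=O(s^{2r+1}). \tag{8}$$
Also $\partial_s\varphi_r(0,1)=\frac12\partial_sG_r(0,1)>0$ by (6). The root of $\varphi_r$ near zero is therefore simple, and it equals $\log\lambda+O((\lambda-1)^{2r+1})$.

**Lemma 6.1.** *If $|\lambda|<1$, all roots of $\varphi_r(\cdot,\lambda)$ have negative real part.*

The proof is in Appendix C. To obtain an ODE, expand
$$\varphi_r=\sum_{i=0}^{r-1}s^{r-1-i}\big[a_is-b_i(\lambda-1)-c_i(\lambda-1)^2\big],\qquad a_0=1.$$
Introduce $r-1$ further pairs of vectors $Y_1,\dots,Y_{r-1}$, put $Y_r=0$, and let
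$$\begin{aligned}\dot Z&=Y_1+b_0\Delta_1+c_0\Delta_2,\\ \dot Y_i&=Y_{i+1}+b_i\Delta_1+c_i\Delta_2-a_i\dot Z,\qquad1\le i<r.\end{aligned} \tag{9}$$

This is a rod model of size $2r$. The state $z(x,y)$ has all $Y_i=0$, and $\pi$ swaps the two members of every pair. Eliminating the $Y_i$ gives
$$\sum_{i=0}^{r-1}\partial_t^{\,r-1-i}\big[a_i\dot Z-b_i\Delta_1-c_i\Delta_2\big]=0. \tag{10}$$

At a two-cycle, $\Delta_j$ linearizes to $(D\mathcal T-I)^j$. Triangularizing $D\mathcal T$ shows that the eigenvalues of (9) are the roots of $\varphi_r(\cdot,\lambda)$, as $\lambda$ ranges over the eigenvalues of $D\mathcal T$. Lemma 6.1 gives stability. In the same way, $\det(s-K(\lambda))=\varphi_r(s,\lambda)\varphi_r(s,\bar\lambda)$, and both $K_\pm(1)$ have characteristic polynomial $\varphi_r(s,1)$. This gives order $2r$ and proves Theorem 4.6(a).

The accuracy of (9) extends beyond the test losses. For any loss, suppose a smooth curve satisfies $Z(t+1)=\mathcal T(Z(t))$. Along it, $\Delta_1$ and $\Delta_2$ are the first two forward differences of $Z$. By (8), the left side of (10) is then a linear functional of $Z$ that annihilates polynomials of degree at most $2r$. By Taylor's theorem, its norm is at most
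$$C_r\sup_{[t,t+2]}\|Z^{(2r+1)}\|,$$
where $C_r$ depends only on $r$.

### 6.2 More Queries

With two gradients and $2p$ Hessian-vector products, a model can form $\Delta_1$, the matrix $\Lambda=D\mathcal T(Z)$, and its characteristic polynomial $\chi$. It can then adapt its coefficients to the spectrum.

For each real monic polynomial $\chi_0$ of degree $2p$, Hermite interpolation gives a real polynomial $H$ such that
$$H(e^\zeta)=\zeta-\zeta^{4k}+O(\zeta^{4k+1})$$
and $H=-1$ at every root of $\chi_0$ other than $1$. For small $\zeta=\alpha+i\beta$ with $\alpha<0$,
$$\operatorname{Re}H(e^\zeta)=-(1+o(1))\big(|\alpha|+\beta^{4k}\big)<0.$$
So for all $\chi$ near $\chi_0$, we have $\operatorname{Re}H<0$ at every root of $\chi$ in the open unit disc.

This inequality and the expansion at $1$ are preserved by convex combinations. A smooth, locally finite partition of unity therefore gives polynomials $H_\chi$ that depend smoothly on $\chi$ and have both properties for every $\chi$. Write $H_\chi(\lambda)=(\lambda-1)\tilde H_\chi(\lambda)$, and define
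$$\dot Z=\tilde H_\chi(\Lambda)\,\Delta_1.$$

This is a rod model, because $\chi$ is invariant under orthogonal changes of coordinates and under swapping the endpoints. Its Jacobian at a two-cycle is $H_\chi(\Lambda)$. It is therefore stable and has order $4k-1\ge k$. This proves Theorem 4.6(b).

## 7 Comparison with Rod Flow

**The descent–ascent formulation.** In endpoint coordinates, the flow of Regis and Chewi (2026c) is $\dot Z=\Delta_1$. Its eigenvalues are $\lambda-1$, for $\lambda$ an eigenvalue of $D\mathcal T$. It is stable and has order exactly one.

**The original formulation.** With $\eta=1$, Rod Flow is
$$\begin{aligned}\dot{\bar w}&=-\tfrac12\big[I+\tfrac14(\nabla^2L_++\nabla^2L_-)\big](\nabla L_++\nabla L_-),\\ \dot\Sigma&=\tfrac14\big(\nabla L_+\nabla L_+^\top+\nabla L_-\nabla L_-^\top\big)-2\Sigma.\end{aligned}$$
Here the subscripts denote evaluation at $\bar w\pm\delta$, and $\delta\delta^\top$ is the leading spectral component of $\Sigma$.

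On the test loss, to first order in the transverse variables,
$$\Sigma=e_0e_0^\top+\hat ve_0^\top+e_0\hat v^\top,\qquad\nabla L_\pm=\pm2e_0+(I-C\mp F)(\bar v\pm\hat v).$$
Substitution gives
$$\mathcal J(W)=\begin{pmatrix}\frac12(3I-C_1)&0\\0&I\end{pmatrix}(W-I). \tag{11}$$

Thus $K(\lambda)$ is an $O(|\lambda-1|^2)$ perturbation of the normal matrix $W_\lambda-I$, so the order is at least one. It is exactly one, because $h_-(\lambda)=\lambda-1$. Correcting the center alone does not raise the order.

**A spurious instability.** The correction also destroys stability. In dimension four, take $v_1\in\mathbb R$, $v_2\in\mathbb R^2$, and
$$W=I+\varepsilon\begin{pmatrix}1&\sqrt{1/3}&\sqrt{8/3}\\-\sqrt{1/3}&1&0\\-\sqrt{8/3}&0&-2\end{pmatrix},\qquad\varepsilon>0.$$
The matrix $W-I$ has characteristic polynomial $s^3$. By (11),
$$\det(s-\mathcal J(W))=s\big(s^2+\tfrac12\varepsilon^2s-\varepsilon^3\big),$$
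which has a positive root. Now replace $W$ by $(1-t)W$ for sufficiently small $t>0$. The multipliers of GD become $(1-t)^2$ and $1/4$, so the cycle is stable. Rod Flow still has a positive eigenvalue there.

## 8 Conclusion

For stable rod models with few queries, the best possible order is set by the size of the state. A rod can reach order two, and four gradients are enough to do so. Going further requires either more state vectors or a number of queries proportional to the number of parameters.

**Limitations.** The lower bound concerns smooth, deterministic, coordinate-free models with endpoint symmetry, and it uses the simple-root condition. It produces an unstable eigenvalue but does not bound its size from below. The offending cycle may be far from normal, and we do not know how often such cycles occur in neural networks. We have not optimized the factor $8n^2$. For the models (9), we prove stability and a local residual bound, not a tracking theorem for an entire training run.

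**Future outlook.** Two questions remain. Can extra neutral modes, which the simple-root condition excludes, be used to evade the barrier? And does the second-order rod of Section 6.1 improve predictions of self-stabilization on networks?

## Appendix A: From Queries to Matrix Polynomials

We prove Proposition 5.1.

**Step 1: Hide the test from the queries.** Evaluate the model at $z_*$ on the loss $L_{0,0}$. Let $U\subseteq\mathbb R^d$ be spanned by the transverse parts of all query points and query directions. Then $\dim U\le2m$. Since $d\ge8mn^2$ and $n\ge2$,
$$\dim U^\perp\ge6mn^2+4m+2. \tag{12}$$
By equivariance, it suffices to consider $C$ and $F$ supported on $U^\perp$.

The difference $L_{C,F}-L_{0,0}=-\frac12v^\top(C+uF)v$ then contributes nothing to a query with arguments in $\mathbb R\times U$. By induction, all queries and answers at $z_*$ are the same as for $L_{0,0}$. So are the derivatives of all the smooth operations between the queries.

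**Step 2: Differentiate the answers.** Only the derivatives of the answers, with respect to the query arguments, depend on $(C,F)$. Their extra terms are transverse:

- for a gradient query at $(u,v)$, the extra term is $-(C+uF)\,dv$;
- for a Hessian-vector query at $(u,v)$ in direction $(\xi_0,\xi')$, it is $-(C+uF)\,d\xi'-\xi_0F\,dv$.

By the chain rule, $DV_L(z_*)$ is a sum of products in which each of these $m$ derivatives occurs at most once. This has two consequences for $J(C,F)$ on $\mathbb R^n\otimes U^\perp$.

1. It is a polynomial of degree at most $m$ in the entries of $C$ and $F$.
2. Changing $C$ or $F$ by a symmetric matrix of rank one changes it by a matrix of rank at most $m$.

For the second claim, change the $m$ derivatives one at a time. Each change has rank at most one, and it enters the Jacobian multiplied on the left and right by other linear maps.

**Step 3: Use equivariance.** We use the following theorem (Procesi, 1976, §7). Suppose a polynomial map from tuples of matrices to matrices commutes with simultaneous orthogonal conjugation. Then it is a linear combination of words in the matrices and their transposes, with coefficients that are polynomials in the traces of such words.

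Apply this to each of the $n^2$ blocks of $J$, composed with symmetrization of the arguments. Discarding homogeneous terms of degree above $m$, we obtain
$$J(C,F)=\sum_{|\omega|\le m}M_\omega\big(t(C,F)\big)\otimes\omega(C,F). \tag{13}$$
Here $t(C,F)$ lists the traces of the nonempty words of length at most $m$, and each $M_\omega$ is a matrix-valued polynomial. Note that $t$ is additive under direct sums.

**Step 4: Remove the traces.** Let $\mathcal B$ and $\mathcal B'$ be pairs of symmetric matrices of size $6mn^2$ that differ by a rank-one change in one member. Let $\mathcal A$ be any symmetric pair of size $4m+2$. By (12), both $\mathcal A\oplus\mathcal B$ and $\mathcal A\oplus\mathcal B'$ fit in $U^\perp$. Comparing their Jacobians on the block belonging to $\mathcal A$ gives
$$\operatorname{rank}\sum_\omega\Big[M_\omega\big(t(\mathcal A)+t(\mathcal B)\big)-M_\omega\big(t(\mathcal A)+t(\mathcal B')\big)\Big]\otimes\omega(\mathcal A)\le m. \tag{14}$$
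This says that certain polynomials in $\mathcal A$ vanish. It therefore also holds for complex symmetric $\mathcal A$.

Let $S_1,S_2$ be matrices of size $2m+1$ supported on the first superdiagonal. The matrices $S_i\oplus S_i^\top$ are self-adjoint for the bilinear form $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. In a complex orthonormal basis for that form, they give a complex symmetric pair $\mathcal A$ with $t(\mathcal A)=0$.

Fix a matrix entry, let $f_\omega$ be that entry of $M_\omega(t(\mathcal B))-M_\omega(t(\mathcal B'))$, and set $f=\sum_\omega f_\omega\omega$. By (14), $f(S_1,S_2)$ has rank at most $m$.

Suppose $f\ne0$, and let $j\le m$ be its lowest degree. Then $f(S_1,S_2)$ vanishes below its $j$th superdiagonal. Each entry on that superdiagonal is a nonzero polynomial in the entries of $S_1$ and $S_2$, because distinct words give distinct monomials. For generic entries, the rank is therefore at least $2m+1-j>m$. This is a contradiction.

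Hence $M_\omega(t(\mathcal B))=M_\omega(t(\mathcal B'))$. Every pair can be reached from zero by rank-one changes, so $M_\omega(t(\mathcal B))=M_\omega(0)$. Restricting (13) to the block of $\mathcal B$ gives the stated formula. Smaller pairs are covered by padding.

**Step 5: Fix the parity.** By (4), we may replace $M_\omega$ by $\frac12(M_\omega\pm\sigma M_\omega\sigma)$ without changing $J$. The sign is $+$ when $F$ occurs an even number of times in $\omega$, and $-$ otherwise. ∎

## Appendix B: Rigidity

We prove Proposition 5.2.

### B.1 Nilpotent Matrices Detect the Transpose

**Lemma B.1.** *Let $\tau(N)=\sum_{|\omega|=D}c_\omega\operatorname{Tr}\omega(N,N^\top)$, with $D\ge1$. Suppose $\tau$ vanishes on all real nilpotent $D\times D$ matrices and on all real $1\times1$ matrices. Then it vanishes on real matrices of every size.*

*Proof.* The trace of a word is unchanged by cyclic rotation, and by transposition, which reverses the word and exchanges the two letters. Collect terms so that the sum contains one word from each class.

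Let $\omega$ contain both letters. Take a cycle with $D$ vertices and $D$ edges. Direct edge $i$ forward if the $i$th letter of $\omega$ is $N$, and backward otherwise. Give this edge a weight $t_i$, and let $N$ be the weighted adjacency matrix. The graph has no directed cycle, so $N$ is nilpotent.

The monomial $t_1\cdots t_D$ in $\operatorname{Tr}\omega'(N,N^\top)$ comes from closed walks that use each edge once. Such a walk goes once around the cycle, in one direction or the other. The coefficient is therefore a positive integer if $\omega'$ is in the class of $\omega$, and zero otherwise. Hence $c_\omega=0$.

Only a multiple of $\operatorname{Tr}N^D$ remains, and the $1\times1$ case shows that it is zero. ∎

### B.2 Power Sums of the Slow Eigenvalues

Let $N$ be a real $q\times q$ matrix with symmetric part $N_s$ and skew part $N_a$. The matrix
$$W(N)=I+\begin{pmatrix}N_s&N_a\\N_a&N_s\end{pmatrix}$$
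has the form (3), and it is orthogonally similar to $(I+N)\oplus(I+N^\top)$. The corresponding $C$ and $F$ are
$$C=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes(I+N_s),\qquad F=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes N_a.$$

By Proposition 5.1, there are $n\times n$ matrices $M'_\omega$ such that, for $q\le3mn^2$, the matrix $\mathcal J(W(N))$ equals
$$\mathcal P(N):=\sum_{|\omega|\le m}M'_\omega\otimes\omega(N,N^\top).$$
We use this formula to define $\mathcal P(N)$ for every $q$. Its constant term is $K(1)\otimes I$.

If $I+N=W_\lambda$, a rotation of the $v_2$-plane turns $W(N)$ into two copies of $W_\lambda$. Hence
$$I+N=W_\lambda\quad\Longrightarrow\quad\mathcal P(N)\text{ is similar to }K(\lambda)\oplus K(\lambda). \tag{15}$$

For small $N$, exactly $2q$ eigenvalues $s_1,\dots,s_{2q}$ of $\mathcal P(N)$ lie near zero. For $j\ge1$, define
$$\tau_j(N)=\sum_{i=1}^{2q}s_i^j-\operatorname{Tr}\big[h_+(I+N)^j\big]-\operatorname{Tr}\big[h_-(I+N)^j\big].$$
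The first term equals $\frac1{2\pi i}\oint s^j\operatorname{Tr}(s-\mathcal P(N))^{-1}\,ds$, taken over a small circle around zero. Expanding the resolvent about $N=0$ gives a convergent series
$$\tau_j=\sum_{D\ge1}\tau_{j,D}.$$
Each $\tau_{j,D}$ is a linear combination of traces of words of length $D$, with coefficients independent of $q$. By the definition of $h_\pm$, each $\tau_{j,D}$ vanishes on $1\times1$ matrices.

Say that $\tau_j$ *has excess $\nu$* if $\tau_j(\varepsilon N)=O(\varepsilon^{j+\nu})$ for every $N$ of every size.

**Lemma B.2.** *Every $\tau_j$ has excess $1$.*

*Proof.* Zero is a semisimple eigenvalue of $\mathcal P(0)$. Let $\mathcal Q$ be the part of $\mathcal P(N)$ that is linear in $N$, compressed by the spectral projection onto $\ker\mathcal P(0)$. By first-order perturbation theory (Kato, 1976, §II.2.3), the small eigenvalues of $\mathcal P(\varepsilon N)$ are $\varepsilon\mu+o(\varepsilon)$, where $\mu$ ranges over the eigenvalues of $\mathcal Q$.

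The parity statement in Proposition 5.1 shows that
$$\mathcal Q=\begin{pmatrix}\alpha_+N_s&\beta N_a\\\beta'N_a&\alpha_-N_s\end{pmatrix}$$
for constants $\alpha_\pm,\beta,\beta'$. The order condition at real $\lambda$ gives $\alpha_\pm=1$. At $\lambda=1+i\varepsilon$, together with (15), it gives $\beta\beta'=1$.

So $\mathcal Q$ is similar to $N\oplus N^\top$. It follows that $\tau_j(\varepsilon N)=o(\varepsilon^j)$. Analyticity improves this to $O(\varepsilon^{j+1})$. ∎

### B.3 Raising the Excess

**Lemma B.3.** *Assume (S), and let $1\le\nu\le mn^2-2$. If $\tau_1$ and $\tau_2$ have excess $\nu$, then $\tau_1,\dots,\tau_{2\nu+6}$ have excess $\nu+1$.*

*Proof.* **Step 1: The higher power sums.** Let $N$ be nilpotent, of size at most $3\nu+6\le3mn^2$. Then $W(\varepsilon N)$ has spectral radius one, and its norm is at most $1+\gamma$ for small $\varepsilon$. Apply (S) to $(1-t)W(\varepsilon N)$ and let $t\downarrow0$. This shows that all the small eigenvalues $s_i$ of $\mathcal P(\varepsilon N)$ satisfy $\operatorname{Re}s_i\le0$.

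The matrices $h_\pm(I+\varepsilon N)$ are nilpotent, so $\tau_j(\varepsilon N)=\sum_is_i^j$. The $s_i$ are closed under conjugation, and their real parts have the same sign. Therefore
$$\sum_i|s_i|^2=2\sum_i(\operatorname{Re}s_i)^2-\sum_is_i^2\le2\tau_1(\varepsilon N)^2-\tau_2(\varepsilon N)=O(\varepsilon^{2+\nu}).$$
For $j\ge3$, this gives
$$|\tau_j(\varepsilon N)|\le\Big(\sum_i|s_i|^2\Big)^{j/2}=O(\varepsilon^{j+j\nu/2})=o(\varepsilon^{j+\nu}).$$

Hence $\tau_{j,D}(N)=0$ for all $D\le j+\nu$. If also $j\le2\nu+6$, then $D\le3\nu+6$, so Lemma B.1 shows that $\tau_{j,D}$ vanishes identically. Thus $\tau_3,\dots,\tau_{2\nu+6}$ have excess $\nu+1$.

**Step 2: The first two power sums.** Now let $N$ be invertible, of size $q=\nu+2$. With $s_i$ the small eigenvalues of $\mathcal P(\varepsilon N)$, consider
$$A(t)=\prod_{i=1}^{2q}\Big(1-\frac{ts_i}\varepsilon\Big),\qquad\tilde A(t)=\prod_\pm\det\Big(I-\frac t\varepsilon h_\pm(I+\varepsilon N)\Big).$$
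Both are polynomials in $t$ of degree at most $2q$. Moreover $\tilde A(t)=\det(I-tN)^2+O(\varepsilon)$ coefficientwise. As formal power series in $t$,
$$\log\frac{A(t)}{\tilde A(t)}=-\sum_{j\ge1}\frac{\tau_j(\varepsilon N)}{j\,\varepsilon^j}\,t^j.$$

Put $\alpha=\tau_{1,\nu+1}(N)$ and $\beta=\frac12\tau_{2,\nu+2}(N)$. Since $2q+2=2\nu+6$, Step 1 gives
$$A(t)-\tilde A(t)=-\varepsilon^\nu(\alpha t+\beta t^2)\det(I-tN)^2+O(\varepsilon^{\nu+1})\pmod{t^{2q+3}}.$$
The left side has no terms of degree above $2q$. The coefficient of $t^{2q+2}$ therefore gives $\beta\det(N)^2=0$. The coefficient of $t^{2q+1}$ then gives $\alpha\det(N)^2=0$.

By density, $\tau_{1,\nu+1}$ and $\tau_{2,\nu+2}$ vanish on all matrices of size $\nu+2$, and by padding on all smaller ones. By Lemma B.1, they vanish identically. ∎

### B.4 From High-Order Contact to an Identity

Lemmas B.2 and B.3 show that $\tau_1,\dots,\tau_4$ have excess $mn^2-1$.

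Fix $\zeta\in\mathbb C$, let $\lambda=1+\varepsilon\zeta$, and choose the $2\times2$ matrix $N$ with $I+\varepsilon N=W_\lambda$. Consider two monic quartics. The first has roots $s_i/\varepsilon$, and the second has roots $h_\pm(\lambda)/\varepsilon$ and $h_\pm(\bar\lambda)/\varepsilon$. All these roots are bounded as $\varepsilon\to0$. By Newton's identities, the coefficients of the two quartics differ by $O(\varepsilon^{mn^2-1})$.

Evaluate both at $h(\lambda)/\varepsilon$, which is a root of the second. This gives $\prod_i(h(\lambda)-s_i)=O(\varepsilon^{mn^2+3})$. The other eigenvalues of $\mathcal P(\varepsilon N)$ are bounded, so (15) gives
$$\det\big(h(\lambda)-K(\lambda)\big)^2=O(\varepsilon^{mn^2+3}). \tag{16}$$

Write $\lambda=a+ib$, and form the resultant
$$R(a,b)=\prod_{s:\ \varphi(s,\lambda)=0}\det\big(s-K(\lambda)\big),$$
where the $r$ roots are counted with multiplicity. This is a polynomial in $(a,b)$. The entries of $K(\lambda)$ are $O(|\lambda|^m)$ at infinity. So are the roots of $\varphi$, since they are eigenvalues of the polynomial matrix $K_\pm(\lambda)$. Hence
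$$\deg R\le mnr\le mn^2/2.$$

By (16), $R$ vanishes to order greater than $mn^2/2$ along every ray from $(1,0)$. Therefore $R\equiv0$.

The polynomial $\varphi(s,a+ib)$ is irreducible in $\mathbb C[s,a,b]$, because $a+ib$ and $a-ib$ are independent variables. Its resultant with $\det(s-K(a+ib))$ vanishes, so it divides that polynomial. This proves Proposition 5.2. ∎

## Appendix C: Stability of the Padé Rods

We prove Lemma 6.1. For $t\in[0,1]$, let
$$\psi_t=\tfrac12\big[G_r+(s+t(1-\lambda))G_{r-1}\big].$$
Each $\psi_t$ is monic of degree $r$ in $s$, and $\psi_1=\varphi_r$. First fix $\lambda=e^{i\theta}$ with $0<\theta<2\pi$.

**No roots in the open right half-plane at $t=0$.** Let $\operatorname{Re}s>0$, and put $X_j=G_j/(sG_{j-1})$. By (6),
$$X_1=\frac2s+i\cot\frac\theta2,\qquad X_j=\frac{4j-2}s+\frac1{X_{j-1}}.$$
Induction shows that every $X_j$ is defined and has positive real part. Hence $2\psi_0=sG_{r-1}(X_r+1)\ne0$.

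**No imaginary roots for any $t$.** Let $s=iy$ with $y$ real, and put $g_j=G_j/G_0$. These numbers are real, since
$$g_0=1,\qquad g_1=2-y\cot(\theta/2),\qquad g_j=(4j-2)g_{j-1}-y^2g_{j-2}.$$
Two consecutive $g_j$ cannot both vanish. If $y\ne0$, the recurrence would run backward to $g_0=0$. If $y=0$, they are all positive.

Suppose $\psi_t(iy,e^{i\theta})=0$. Then $g_{r-1}\ne0$, and taking imaginary and real parts gives
$$y=t\sin\theta,\qquad g_r/g_{r-1}=-t(1-\cos\theta)\le0. \tag{17}$$
The first equation implies
$$g_1=2-2t\cos^2(\theta/2)\ge2\sin^2(\theta/2)>0,\qquad y^2\le\min(1,2g_1).$$
Hence $g_2/g_1=6-y^2/g_1\ge4$, and by induction $g_j/g_{j-1}\ge4$ for all $j\ge2$. So $g_r/g_{r-1}>0$ for every $r\ge1$, which contradicts (17).

**Conclusion.** The roots of $\psi_t$ depend continuously on $t$ and never meet the imaginary axis. So all roots of $\varphi_r(\cdot,\lambda)$ have negative real part when $|\lambda|=1$ and $\lambda\ne1$.

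Let $\mu(\lambda)$ be the largest real part of a root of $\varphi_r(\cdot,\lambda)$. This function is continuous. Away from finitely many branch points, it is locally a maximum of harmonic functions. It is therefore subharmonic. It is nonpositive on the unit circle, and negative there except at $1$. The maximum principle gives $\mu<0$ in the open disc. ∎
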